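# Global Robust Practical Output Regulation for Minimum Phase Nonlinear Systems in Output Feedback Form by Send-on-Delta Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-triggered regulator of Liu and Huang for nonlinear systems in output feedback form, the trigger watches an internal model and an observer as well as the tracking error. We ask whether the error alone is enough. We use the send-on-delta mechanism, which fires when the error has moved by $\delta$, and allow the held input to change at no other time. We assume input-to-state stable inverse dynamics, known bounds on the uncertainty, a positive high-frequency gain, and exact event times. For any relative degree $r\ge2$, we construct a switching control law that achieves global robust practical regulation without Zeno behavior. The events eventually use only three levels, and the ultimate error is at most $(3/2+\eta)\delta$ for any prescribed $\eta>0$. We then show that two levels do not suffice for a chain of $r\ge2$ integrators subject to arbitrarily small bounded input disturbances. When such disturbances are admitted, the constant $3/2$ is therefore optimal for every $r\ge 2$.

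## I. Introduction

Robust output regulation asks an uncertain plant to track references and reject disturbances by error feedback. Its classical solution rests on the internal model principle [2], [3]. In an event-triggered implementation, the input is held constant until a monitored quantity reaches a threshold [4].

Liu and Huang [1] solved the event-triggered global robust practical output regulation problem for output feedback systems of any relative degree. Their mechanism continuously monitors the error, the state of an internal model and the state of an observer. The controller can therefore cause an event while the error stands still. This suggests a question: *can the trigger be made to look at the error only, whatever the relative degree, and what accuracy is then possible?*

The simplest such trigger is send-on-delta, or Lebesgue sampling [5], [6]. Holding the input between level crossings has been studied for scalar plants [5], [7], and for integrator chains with crossings of the state variables [8]. The output feedback designs for higher order plants that we know have a second source of input changes:

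- Event-based PID control uses a timeout [9], and periodic event-triggered regulation uses a clock [10].
- Kofman and Braslavsky [11] stabilize linear plants from output crossings, but do not confine the input changes to those crossings.
- The nonlinear design of [12] samples the output but lets the input evolve between samples, and [13] has a second event detector at the controller.

The recent funnel controller of [14], for first order plants, also triggers on a controller signal.

Removing this second source raises three difficulties. First, the loop can stall, because a controller that receives no event can never act again. Second, with $\delta$ fixed, the controller must infer $r-1$ derivatives from event times alone, while the plant may have finite escape time. Third, the obvious steady state, an oscillation between two adjacent levels, cannot be maintained robustly when $r\ge2$.

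We resolve these difficulties by stabilizing an oscillation through three levels. Theorem 3.1 gives global robust regulation with ultimate error at most $(3/2+\eta)\delta$ for every $r\ge2$. It requires exact event times, and a minimum phase assumption that is implied by the hypotheses of [1]. It uses no internal model and allows bounded disturbances that no exosystem generates. Theorem 3.2 shows that, for this class of disturbances, neither three levels nor the constant $3/2$ can be reduced.

Several tools are classical: Euler splines and sign counting [15], state reconstruction from crossing times [11], high-gain time scaling, and restarting a controller after a failed test [16]. The new ingredients are the three-level orbit, its controllability and reachability through level crossings, and the two-level obstruction.

Section II formulates the problem, and Section III proves the two theorems. Section IV treats an example, and Section V concludes. Two auxiliary proofs are in the Appendix.

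**Notation.** $(A,B)$ is the chain of $r$ integrators, so $A\zeta+Ba=\mathrm{col}(\zeta_2,\dots,\zeta_r,a)$. A *spline* is a $C^{r-1}$ function whose $r$th derivative is piecewise constant. Its *knots* are the jump points of that derivative, and its *jet* is $J\phi=\mathrm{col}(\phi,\phi',\dots,\phi^{(r-1)})$. Bounds on measurable signals hold almost everywhere.

## II. Problem Formulation and Preliminaries

The plant is that of [1]:

$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x_i&=x_{i+1}+g_i(z,y,v,w),\quad i=1,\dots,r-1,\\
\dot x_r&=b(w)u+g_r(z,y,v,w),\qquad y=x_1,\qquad e=y-y_0 .
\end{aligned}\tag{1}
$$

All functions are smooth. The constant $w$ lies in a known compact set on which $0<b_m\le b(w)\le b_M$. The disturbance $v$ is measurable with values in a known compact set. The reference $y_0$ is Lipschitz, with a known bound on $|y_0|+|\dot y_0|$. We fix a class of such triples $(w,v,y_0)$ and call its members *admissible*. Except in Remark 3.3, $r\ge2$.

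For a given $\delta>0$, the events are generated by

$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ |e(t)-e(t_k)|\ge\delta\},\tag{2}$$

and the control law has the form

$$u(t)=u_k=F_k\big(t_0,e(t_0),\dots,t_k,e(t_k)\big),\qquad t\in[t_k,t_{k+1}).\tag{3}$$

After $e(0)$, the sensor thus sends one bit per event. The controller records when each bit arrives, but it cannot request an event. All values $e(t_k)$ lie in $e(0)+\delta\mathbb Z$. We denote by $\ell$ the point of this lattice in $(-\delta/2,\delta/2]$.

**Problem 2.1.** Given $\delta,\epsilon>0$, find a control law (3) such that, under (2), for all admissible triples and all initial states,

1. the solution exists on $[0,\infty)$, $(z,x,u)$ is bounded, and the inter-event times have a positive lower bound;
2. $\limsup_{t\to\infty}|e(t)|\le\epsilon$.

**Assumption 2.1.** There are a known $\mathcal{KL}$ function $\beta$ and a known nondecreasing function $\gamma\ge0$ with the following property. For every admissible triple and every continuous $e$, the solutions of $\dot z=f(z,y_0+e,v,w)$ satisfy

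$$\|z(t)\|\le\beta(\|z(t')\|,t-t')+\gamma\Big(\sup_{[t',t]}|e|\Big),\qquad t\ge t'\ge0 .$$

**Remark 2.1.** In [1], $v$ and $y_0=q(v,w)$ come from a neutrally stable exosystem. There is also a smooth steady state $\mathbf z(v,w)$ such that $z-\mathbf z(v,w)$ is input-to-state stable with respect to $e$, uniformly in $(v,w)$. Since $\mathbf z(v,w)$ is bounded and $\gamma(0)>0$ is allowed, Assumption 2.1 follows. The assumption of [1] that the steady-state input is polynomial in $v$ will not be needed.

With $X=\mathrm{col}(e,x_2,\dots,x_r)$ and $b=b(w)$, we have

$$\dot X=AX+Bbu+d,\qquad \|d\|\le G(\|z\|+|e|),\tag{4}$$

where $d=\mathrm{col}(g_1-\dot y_0,g_2,\dots,g_r)$ and $G$ is a known nondecreasing function. Put $D(E)=G(1+\gamma(E)+E)$.

**Proposition 2.1.** Under Assumption 2.1, the following hold.

(i) There is a known nondecreasing function $\Gamma$ such that

$$\|z(t)\|+\|X(t)\|\le\Gamma\Big(\|z(0)\|+\|X(0)\|+\sup_{[0,t)}|e|+\sup_{[0,t)}|u|\Big).$$

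(ii) If $|e(t)|\le E$ for all large $t$, then $\|d(t)\|\le D(E)$ for all large $t$.

(iii) If $|e(t_k)|+\delta\le E$ and $b_m|u_k|>D(E)$, then $t_{k+1}<\infty$.

The proof is in Appendix A. By (i) and (4), bounds on $e$ and $u$ give bounds on the state and on $\dot e$, so they exclude finite escape and Zeno behavior. By (iii), the loop cannot stall if the input is kept large.

## III. Main Result

We first work with the normalized system

$$\zeta'=A\zeta+Ba+p(s),\qquad \zeta_1(0)\in\mathbb Z,\tag{5}$$

with time $s$, input $a$ and perturbation $p$. Events are generated by (2), applied to $\zeta_1$ with threshold $1$. The *level* of an event is the value of $\zeta_1$ there. The level of the latest event is always the integer value most recently taken by $\zeta_1$.

Call $\bar s$ a *regular crossing* of a spline $\phi$ if $\phi(\bar s)\in\mathbb Z$, $\phi'(\bar s)\ne0$, and there is $s'<\bar s$ such that

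$$|\phi(s')-\phi(\bar s)|>1,\qquad \phi\neq\phi(\bar s)\ \text{ on }[s',\bar s).$$

Take a window $[\bar s-\kappa,\bar s+\kappa]$ containing no other knot. We always choose it so short that the polynomial piece of $\phi$ to the left of $\bar s$, continued over the window, has nonzero derivative and stays within $1/2$ of $\phi(\bar s)$. Regular crossings then persist in the following sense.

**(P)** *Let $\zeta$ be close to $J\phi$ on $[s',\bar s-\kappa]$. From then on, let $p$ be small and let $a$ be held near $\phi^{(r)}(\bar s^-)$. Then the next event has level $\phi(\bar s)$ and occurs near $\bar s$. Its time is a Lipschitz function of $\zeta(\bar s-\kappa)$, of $a$, and of $p$ in the supremum norm.*

Indeed, on $[s',\bar s-\kappa]$ the function $\zeta_1$ takes an integer value adjacent to $\phi(\bar s)$ and avoids $\phi(\bar s)$. In the window, $\zeta_1'=\zeta_2+p_1$ has one sign and is bounded away from zero, and $\phi(\bar s)$ is the only integer within reach.

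We begin with the steady state.

**Lemma 3.1.** For every $\eta\in(0,1)$, there are $\theta\in(0,1/2)$ and a spline $\phi_*$ with $\phi_*(s+1)=-\phi_*(s)$ such that

(i) $\phi_*(0)=0$, $\phi_*(\theta)=1$, $\phi_*'>0$ on $[0,\theta]$, and $0<\phi_*\le1+\eta/2$ on $(0,1)$;

(ii) $\phi_*^{(r)}$ is a nonzero constant on each of $(0,\theta)$ and $(\theta,1)$, and the product of its jumps at $0$ and $\theta$ is nonpositive.

*Proof:* Let $\mathcal E$ be the Euler spline [15], that is, a multiple of the Euler polynomial of degree $r$ on $[0,1]$, extended by $\mathcal E(s+1)=-\mathcal E(s)$. Its knots are the integers, and $|\mathcal E^{(r)}|$ is a nonzero constant.

For even $r$, normalize $\mathcal E(1/2)=1$. Then $\mathcal E(0)=0$, $\mathcal E(1-s)=\mathcal E(s)$, and $\mathcal E'>0$ on $[0,1/2)$. Take $\phi_*=(1+\eta/2)\mathcal E$ and define $\theta$ by $\phi_*(\theta)=1$. The jump at $\theta$ is zero.

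For odd $r$, normalize $\mathcal E(0)=1$. Then $\mathcal E$ is even, $\mathcal E'<0$ on $(0,1)$, and $\mathcal E(1/2)=0$. For $\theta\in(0,1/2)$, put

$$\phi_*(s)=\frac{\mathcal E(s-\theta)-\mathcal E(\theta)\mathcal E(s)}{1-\mathcal E(\theta)^2}.$$

Since $0<\mathcal E(\theta)<1$, property (ii) holds. Also $\phi_*(0)=\phi_*(1)=0$ and $\phi_*(\theta)=1$. On $[0,\theta]$, the terms $\mathcal E'(s-\theta)$ and $-\mathcal E(\theta)\mathcal E'(s)$ are nonnegative and never both zero, so $\phi_*'>0$ there.

As $\theta\to1/2$, $\phi_*$ tends in $C^1$ to $\mathcal E(s-1/2)$. This limit is positive on $(0,1)$, has maximum $1$, and has simple zeros at $0$ and $1$. Hence (i) holds for $\theta$ near $1/2$. $\square$

The points of $\mathbb Z\cup(\theta+\mathbb Z)$ are regular crossings of $\phi_*$, with levels $0,1,0,-1,\dots$. Next we reach this orbit from rest at any level.

**Lemma 3.2.** For each $m\in\mathbb Z$, there are $S_m>0$ and a spline $\phi_m$ on $[0,\infty)$ such that

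(i) $\phi_m(s)=m+s^r/r!$ on $[0,(r!)^{1/r}+1]$, and $\phi_m(s)=\phi_*(s-S_m)$ for $s\ge S_m$;

(ii) $\phi_m^{(r)}$ never vanishes, and $S_m$ and the finitely many knots before it are regular crossings.

*Proof:* Let $P$ be the polynomial of degree $r$ with $JP(0)=J\phi_*(0)$ and $P^{(r)}=K$. Since $P'(0)>0$, we can take $(-1)^{r-1}K$ so large that $P'>0$ on $(-\infty,0]$.

**Step 1: A connection that ignores the levels.** We construct a spline $\psi$ on $[1/2,5/2]$ that equals $\sigma^r/r!$ for $\sigma\le1$ and $K(\sigma-3)^r/r!$ for $\sigma\ge2$. Divide $[1,2]$ into $2r$ equal pieces, with $\psi^{(r)}$ constant on each.

The values on any $r$ pieces can produce any change of the final jet. Otherwise, by duality, a nonzero polynomial of degree less than $r$ would have zero mean on $r$ disjoint intervals, and hence $r$ zeros. So the inputs that join the two prescribed jets form a nonempty affine space, on which each input value is a nonconstant affine function.

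The value of $\psi'$ at each interior division point is also a nonconstant affine function on this space. For a point in $(1,3/2]$, vary the first input and compensate with the last $r$. For a point in $[3/2,2)$, vary the last input and compensate with the first $r$.

Choose a point of the affine space where none of these functions vanishes. Then $\psi^{(r)}$ never vanishes, and $\psi'\ne0$ at all division points, including $1$ and $2$.

**Step 2: Moving the knots onto levels.** Add $r+2$ points of $(2,5/2)$ to the division points, and call all these points $\sigma_k$. At the added points, $\psi'\neq0$ and $\psi^{(r)}$ does not jump. Hence Lemma A.1 in Appendix B applies to the $r+1$ intervals between them.

For large $L$, let $\lambda_k$ be a point of $L^{-r}\mathbb Z$ nearest to $\psi(\sigma_k)$. As $L\to\infty$,

$$\lambda_k\to\psi(\sigma_k),\qquad \frac{m}{L^r}+\frac{\sigma^r}{r!}\to\frac{\sigma^r}{r!},\qquad \frac{P(L(\sigma-3))}{L^r}\to\frac{K(\sigma-3)^r}{r!}.$$

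By Lemma A.1 and the implicit function theorem, there is a spline $\psi_L$ whose first piece is $mL^{-r}+\sigma^r/r!$, whose last piece is $L^{-r}P(L(\sigma-3))$, and whose input changes only at points near $\sigma_k$ where $\psi_L=\lambda_k$. Its switching points and input values tend to those of $\psi$.

Extend the two end pieces so that $\psi_L$ is defined on $[0,3]$. Put $S_m=3L$ and $\phi_m(s)=L^r\psi_L(s/L)$ on $[0,S_m]$, and continue with $\phi_*(s-S_m)$. The knots before $S_m$ have integer values. On a fixed neighborhood of each $\sigma_k$, $|\psi_L'|$ is bounded below uniformly in $L$. So $\phi_m$ approaches each of these knots monotonically over a distance of order $L^r$, and they are regular crossings for large $L$. The crossing $S_m$ is regular by the choice of $P$. $\square$

We now define a feedback for (5), called *routine $m$*, that follows $\phi_m$.

*Schedule.* Let $s_1<s_2<\cdots$ consist of the knots of $\phi_m$ before $S_m$ and the points $S_m+i$ and $S_m+i+\theta$, for integers $i\ge0$. Let $a_k=\phi_m^{(r)}(s_k^+)$ and $a_0=1$. Give each $s_k$ a window $I_k$ as above, with the windows disjoint. For $s_k>S_m$, the half-width is a number $\kappa<\theta/4$ independent of $m$. The earlier half-widths are at most $\kappa$. Fix an integer $M_m>1+\sup|\phi_m|$, and let $\underline a$ and $\bar a$ be the minimum and maximum of $|\phi_*^{(r)}|$.

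*Corrections.* For $n\ge0$, *block $n$* is the interval of length $2r$ starting at $S_m+\theta/2+2rn$. At both of its ends, $J\phi_m$ equals $\zeta_*=J\phi_*(\theta/2)$.

By Lemma 3.1 and antiperiodicity, the ratios $(a_k-a_{k-1})/\phi_m'(s_k)$ in a block alternate weakly in sign. Lemma A.1 and the implicit function theorem therefore give a smooth map $\alpha$, from a neighborhood of $\zeta_*$ to $\mathbb R^{r+1}$, with $\alpha(\zeta_*)=0$ and the following property. If $p=0$, a block starts in the state $\zeta$, and $\alpha(\zeta)$ is added to the inputs set at its first $r+1$ scheduled crossings, then the block ends exactly at $\zeta_*$.

We take $\kappa$ so small that $\alpha$ is defined and satisfies $\|\alpha\|\le\underline a/2$ on the closed ball of radius $\kappa$ about $\zeta_*$.

*Estimate.* Let $\hat\zeta_0=\zeta_*$. For $n\ge1$, consider the solutions of $\zeta'=A\zeta+Ba$ with the input actually applied. Their first components differ by polynomials of degree less than $r$. So exactly one of them takes the recorded levels at the last $r$ served events of block $n-1$, in the sense of rule 3 below. Let $\hat\zeta_n$ be its value at the start of block $n$. The corrections $\alpha_k$ at the first $r+1$ scheduled crossings of block $n$ are the entries of $\alpha(\hat\zeta_n)$. All other $\alpha_k$ are zero.

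*Rules.* The routine starts with $a=1$. At each event, let $s_k$ be the first scheduled crossing not yet served. The first applicable rule is used.

1. *Abort* if the level exceeds $M_m$ in modulus, or if $S_m$ has been served and the level exceeds $1$ in modulus.
2. Keep $a$ if the event precedes $I_k$.
3. *Serve* $s_k$, by setting $a=a_k+\alpha_k$, if the event lies in $I_k$ and has level $\phi_m(s_k)$. When $s_k$ lies in block $n$, this rule also requires $\|\hat\zeta_n-\zeta_*\|\le\kappa$.
4. Abort in every other case.

**Lemma 3.3.** If $\kappa$ is small enough, there are $\nu>0$, independent of $m$, and $\nu_m\in(0,\nu]$ with the following properties.

(i) Suppose that $\zeta_1(0)=m$ and $\|\zeta(0)-J\phi_m(0)\|\le\nu_m$. Suppose also that $\|p\|\le\nu_m$ before block $0$, and $\|p\|\le\nu$ from then on. Then routine $m$ never aborts, it serves every scheduled crossing, and $\|\zeta-J\phi_m\|\le1/2$ at all times.

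(ii) Suppose that routine $m$ serves every scheduled crossing. Suppose also that, for all large $s$,

$$\zeta'=A\zeta+\rho Ba+\tilde p,\qquad\|\tilde p\|\le\nu,$$

with a constant $\rho\in(0,2b_M/b_m]$. Then $\|\zeta-J\phi_m\|\le\eta/2$ for all large $s$.

*Proof:* **Part (i).** Fix $\kappa$. Consider a block that starts with the nominal input and with latest event at level $0$. Let $\zeta,\hat\zeta$ be the state and estimate at its start, and $\zeta^+,\hat\zeta^+$ those at its end.

Apply (P) successively to the crossings of the block. For the first crossing, the condition on the latest event replaces the history before the block. We obtain $\mu\in(0,\kappa/2]$ such that the following holds whenever $\|\zeta-\zeta_*\|$, $\|\hat\zeta-\zeta\|$ and $\sup\|p\|$ are at most $\mu$. All crossings of the block are served, the state stays within $1/2$ of $J\phi_m$, and the latest event at the end again has level $0$. In particular $|\zeta_1|<2$, so rule 1 is never used.

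Moreover, for some $C\ge1$,

$$\|\zeta^+-\zeta_*\|\le C\big(\|\hat\zeta-\zeta\|+\sup\|p\|\big),\qquad\|\hat\zeta^+-\zeta^+\|\le C\sup\|p\|.\tag{6}$$

The first inequality holds because $\zeta^+=\zeta_*$ when $\hat\zeta=\zeta$ and $p=0$, and because $\alpha$ and the switching times are Lipschitz. The second holds because the estimate is exact when $p=0$, and the interpolation nodes are uniformly separated.

Choose $\nu$ with $C(C+1)\nu\le\mu$. By (6), the conditions $\|\zeta-\zeta_*\|\le\mu$ and $\|\hat\zeta-\zeta\|\le C\nu$ pass from each block to the next. Only finitely many scheduled crossings precede block $0$. So (P) shows that, for small $\nu_m$, the conclusions hold up to block $0$ and these conditions hold at its start.

**Part (ii).** The implied constants below do not depend on $\kappa$, $\nu$, $m$ or the block. Take a late block. Outside the windows, $a-\phi_m^{(r)}=O(\kappa)$. Inside them this difference is bounded, and the windows have total length $O(\kappa)$. Hence, on the block,

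$$\zeta=\rho J\phi_m+J\Pi+O(\kappa+\nu)$$

for some polynomial $\Pi$ of degree less than $r$. At the time $s_k'\in I_k$ when $s_k$ is served, $\zeta_1=\phi_m(s_k)$. Therefore

$$(\rho-1)\phi_m(s_k)+\Pi(s_k')=O(\kappa+\nu).$$

The block has $2r$ served events of level $0$, at least $1/2$ apart. They give $J\Pi=O(\kappa+\nu)$ on the block. An event of level $1$ then gives $\rho-1=O(\kappa+\nu)$. Thus $\zeta-J\phi_m=O(\kappa+\nu)$. It suffices to choose first $\kappa$ and then $\nu$ small. $\square$

We can now state the main result.

**Theorem 3.1.** Let $r\ge2$ and let Assumption 2.1 hold. For any $\delta>0$ and $\eta\in(0,1)$, there are a control law (3) and constants $\tau_*,u_*>0$ such that, under (2), for all admissible triples and all initial states,

(i) property 1 of Problem 2.1 holds;

(ii) $\limsup_{t\to\infty}|e(t)-\ell|\le(1+\eta)\delta$;

(iii) for all large $k$, we have $e(t_k)\in\{\ell-\delta,\ell,\ell+\delta\}$, $t_{k+1}-t_k\ge\tau_*$, and $|u_k|\le u_*$.

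In particular, Problem 2.1 is solvable whenever $\epsilon>3\delta/2$.

*Proof:* **Step 1: Scaling.** Given a positive nondecreasing function $T(t)$ and an estimate $\hat b$ of $b$, put

$$\frac{ds}{dt}=\frac1T,\qquad\zeta_1=\frac{e-\ell}{\delta},\qquad\zeta_i=\frac{T^{i-1}x_i}{\delta},\quad i=2,\dots,r.$$

The events of $\zeta_1$ are those of (2). When the routine sets the value $a$ at a time $t'$, we apply and hold

$$u=\frac{\delta a}{\hat b\,T(t')^r}.\tag{7}$$

Then (4) becomes (5), with

$$p=\dot T\,\mathrm{diag}(0,1,\dots,r-1)\,\zeta+\frac1\delta\,\mathrm{col}(Td_1,\dots,T^rd_r)+Ba\Big(\frac b{\hat b}\,\frac{T(t)^r}{T(t')^r}-1\Big).\tag{8}$$

Choose $T_*\in(0,1]$ such that

$$T_*D(3\delta)\le\delta\nu/2,\qquad 4b_MT_*^rD(3\delta)<b_m\delta\underline a.\tag{9}$$

Choose $\omega>0$ such that the first and third terms of (8) have total norm at most $\nu/2$ whenever

$$0\le\dot T\le\omega,\quad |b/\hat b-1|\le\omega,\quad|a|\le2\bar a,\quad\|\zeta\|\le1+\max\|J\phi_*\|,\quad s(t)-s(t')\le2.\tag{10}$$

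This is possible because $d(\ln T)/ds=\dot T$, so (10) gives $1\le T(t)/T(t')\le\exp(2\omega)$.

**Step 2: Attempts.** An *attempt* with parameter $R$ starts at an event where $e=\ell+m\delta$. Put

$$E_m=(M_m+2)\delta,\qquad Z=\beta(R,0)+\gamma(E_m),$$

and choose $t_w$ with $\beta(Z,t_w)\le1$. The attempt uses an amplitude $U=U(m,R)$ and has three stages.

(a) Apply $u=U$ until the next event, which occurs after a time $h$. Set $T_0=h/(r!)^{1/r}$ and $\hat b=\delta/(UT_0^r)$. Abort unless this event has level $m+1$ and $b_m/2\le\hat b\le2b_M$.

(b) Run routine $m$ through (7), with $T=T_0$ and with $s=0$ at the start of the attempt. Stage (a) agrees with the initial input $a=1$, and its event precedes $I_1$. The attempt aborts if the routine does.

(c) Starting $t_w$ units of real time after block $0$ begins, raise $T$ with slope $\omega$ to $T_*$, and then keep it there. The routine continues to run.

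We require

$$U\ge\frac{2\delta}{b_mT_*^r},\qquad b_mU\min_k|a_k|>D(E_m).\tag{11}$$

The first condition gives $T_0\le T_*$ whenever stage (a) is passed. By rule 1 and (7), throughout any attempt we have $|e|\le E_m$ and $|u|\le2U\max_k|a_k|$. After $S_m$ has been served, we also have $|e|\le3\delta$.

No attempt can stall. Before $S_m$ is served, the input is $Ua_k$, and Proposition 2.1(iii) applies with $E=E_m$ by (11). Afterwards $|u|\ge\delta\underline a/(4b_MT_*^r)$, and the proposition applies with $E=3\delta$ by (9).

**Step 3: Choice of $U$.** We show that, for large $U(m,R)$, an attempt that starts with $\|z\|+\|X\|\le R$ never aborts.

During such an attempt, $\|z\|\le Z$ and $\|d\|\le G(Z+E_m)$. Measure $t$ from its start. In stage (a), for $t\le1$,

$$\big|e(t)-e(0)-bUt^r/r!\big|\le C_1t,$$

with $C_1$ depending only on $m$ and $R$. Let $U\to\infty$. Uniformly in the admissible data, the first event is then upward, $h\to0$, and $bUh^r/r!\to\delta$. Hence $T_0\to0$, $b/\hat b\to1$ and $\zeta(0)\to J\phi_m(0)$.

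By (8), we can therefore fix $U$ satisfying (11) such that stage (a) is passed, $|b/\hat b-1|\le\omega$, $\|\zeta(0)-J\phi_m(0)\|\le\nu_m$, and $\|p\|\le\nu_m$ until stage (c) begins. By Lemma 3.3(i), there is no abort before stage (c).

From block $0$ on, $|e|\le3\delta$. So in stage (c) the choice of $t_w$ gives $\|z\|\le1+\gamma(3\delta)$, and hence $\|d\|\le D(3\delta)$.

Suppose that there is a first time in stage (c) at which the attempt aborts, or $\|\zeta-J\phi_m\|=1$, or $s(t)-s(t')=2$. Up to that time (10) holds, so $\|p\|\le\nu$ by (8) and (9). Apply Lemma 3.3(i) with $p$ replaced by zero afterwards. It shows that at that time there is no abort, $\|\zeta-J\phi_m\|\le1/2$, and $s(t)-s(t')\le1+2\kappa<2$. This is a contradiction.

**Step 4: The control law.** Attempt $1$ starts at $t_0$. Attempt $j+1$ starts at the event where attempt $j$ aborts. If attempt $j$ starts at $t_k$, its parameter is

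$$R_j=\Gamma\Big(j+\delta+\max_{i\le k}|e(t_i)|+\max_{i<k}|u_i|\Big),$$

where an empty maximum is zero. This defines a control law of the form (3).

Within each attempt $e$ and $u$ are bounded, so there is neither finite escape nor Zeno behavior. If $j\ge\|z(0)\|+\|X(0)\|$, then by Proposition 2.1(i) the number $R_j$ bounds $\|z\|+\|X\|$ at the start of attempt $j$. By Step 3, that attempt does not abort. There are therefore finitely many attempts, and the last one runs forever. This proves (i).

**Step 5: Steady state.** The last attempt may have a parameter $R_j$ that is too small, so we do not use Step 3 here. By Step 2, it has infinitely many events. Their times tend to infinity, and so does $s$, since $T\le T_*$. Rule 4 is never used, so every scheduled crossing is served. By rule 1, the levels are eventually $0$ and $\pm1$.

For all large $t$, we have $T(t)=T(t')=T_*$, and $\|d\|\le D(3\delta)$ by Proposition 2.1(ii). By (8) and (9), Lemma 3.3(ii) applies with $\rho=b/\hat b$. It gives $|\zeta_1|\le1+\eta$ for all large $t$, which proves (ii). It also gives $|\zeta_1'|\le\max|\phi_*'|+1+\nu$. Hence (iii) holds with

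$$\tau_*=\frac{T_*}{\max|\phi_*'|+1+\nu},\qquad u_*=\frac{4\delta\bar a}{b_mT_*^r}.\qquad\square$$

**Remark 3.1.** The constants $\tau_*$ and $u_*$ do not depend on the initial state. The transient inputs may be very large, and we have not tried to reduce the number of events. The theorem relies on exact crossing times and on updates without delay.

We next show that the third level is necessary. Consider the plant

$$\dot x_i=x_{i+1}\ \ (i<r),\qquad\dot x_r=u+v,\qquad e=x_1,\tag{12}$$

where every measurable $v$ with $|v|\le\bar v$ is admissible. It has no inverse dynamics, so Theorem 3.1 applies to it.

**Theorem 3.2.** Let $r\ge2$ and $\delta,\bar v>0$. For every control law (3) and every initial state of (12), there is a piecewise constant admissible $v$ for which, under (2), either $x$ is unbounded or $e(t_k)$ takes at least three different values infinitely often. In particular, Problem 2.1 is not solvable for (12) when $\epsilon<3\delta/2$.

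*Proof:* **Step 1: The disturbance.** For $x\in\mathbb R^r$ and $a\in\mathbb R$, define

$$q_\pm(t)=\pm\delta+\sum_{i=1}^{r-1}x_{i+1}\frac{t^i}{i!}+a\frac{t^r}{r!}.$$

Let $\mathcal R(x,a)$ be the product of the two resultants $\mathrm{Res}(q_\pm,q_\pm')$. It is a polynomial in $(x,a)$, of degree less than $4r$ in $a$. For fixed $x$ and large $|a|$, the roots of $q_\pm$ are simple, as the substitution $t=|a|^{-1/r}\tau$ shows. So $\mathcal R(x,\cdot)$ is never the zero polynomial.

At $t_k$, let $\varsigma=1$ if $u_k\ge0$, and $\varsigma=-1$ otherwise. Among the numbers

$$u_k+\varsigma\,\frac{i\bar v}{4r},\qquad i=1,\dots,4r,$$

choose $a_k$ to maximize $|\mathcal R(x(t_k),a_k)|$. Set $v=a_k-u_k$ until the next event. Then $e^{(r)}=a_k$ and $|a_k|\ge\bar v/(4r)$, so the events never stop.

Suppose that $x$ is bounded. The inter-event times are bounded below, because $\dot e$ is bounded. They are bounded above, because each is a root of $q_+$ or $q_-$, whose lower coefficients are bounded and whose leading coefficient is bounded away from zero. Since $x_r(t_{k+1})-x_r(t_k)=a_k(t_{k+1}-t_k)$, the sequences $a_k$ and $u_k$ are bounded too.

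For each $\varsigma$, the maximum of $|\mathcal R|$ over the $4r$ candidates is a positive continuous function of $(x,u)$. Hence $|\mathcal R(x(t_k),a_k)|$ is bounded below by a positive constant.

A resultant $\mathrm{Res}(q,q')$ can be written as $Fq+Hq'$, where $F$ and $H$ are polynomials in $t$ and the coefficients of $q$. Evaluate this at $t=t_{k+1}-t_k$. There one of $q_\pm$ vanishes, and its derivative is $\dot e(t_{k+1})$. We obtain

$$\inf_{k\ge1}|\dot e(t_k)|>0.\tag{13}$$

**Step 2: Two levels force alternating inputs.** Suppose also that at most two values of $e(t_k)$ occur infinitely often. After discarding finitely many events and renumbering, there is a constant $c$ with

$$e(t_k)=c+(-1)^k\delta/2,\qquad(-1)^k\dot e(t_k)\ge0.\tag{14}$$

The inequality holds because $t_k$ is the first time after $t_{k-1}$ at which $e$ reaches $e(t_k)$.

Over $N$ consecutive inter-event intervals, $e-c$ changes sign at least $N$ times. By Rolle's theorem, $e^{(r)}$ changes sign at least $N-r$ times. So at most $r-1$ of the $N-1$ pairs $(a_k,a_{k+1})$ have equal signs, however large $N$ is. It follows that $(-1)^ka_k$ has one sign for all large $k$.

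**Step 3: A quadratic form diverges.** Let $l=1$ for even $r$ and $l=2$ for odd $r$, and write $r-l=2n+1$. The quadratic form in $x$

$$Q=\sum_{i=0}^{n-1}(-1)^ie^{(l+i)}e^{(r-1-i)}+\frac{(-1)^n}{2}\big(e^{(l+n)}\big)^2$$

satisfies $\dot Q=e^{(l)}e^{(r)}$. Therefore

$$Q(t_{k+1})-Q(t_k)=a_k\big(e^{(l-1)}(t_{k+1})-e^{(l-1)}(t_k)\big).$$

By (14), the bracket equals $(-1)^{k+1}\delta$ for even $r$, and $(-1)^{k+1}(|\dot e(t_{k+1})|+|\dot e(t_k)|)$ for odd $r$. By Step 2 and (13), the increments of $Q$ eventually have one sign and are bounded away from zero. This contradicts the boundedness of $x$.

Finally, take $e(0)=\delta/2$. Any three distinct points of $\delta/2+\delta\mathbb Z$ include one of modulus at least $3\delta/2$. This proves the last assertion. $\square$

**Remark 3.2.** The two theorems leave the case $\epsilon=3\delta/2$ open. Also, the disturbance in Theorem 3.2 is not generated by an exosystem. For exosystem signals alone we have only the following weaker bound. Take (12) with $v=0$, but with $e=x_1-2\delta\sin t$ and $e(0)=0$. No constant input keeps $e$ within $\delta$ of a level forever, so the events never stop and $\limsup|e|\ge\delta$. Thus, for $\ell=0$, Theorem 3.1(ii) is sharp up to $\eta$ even in the setting of [1].

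**Remark 3.3.** For $r=1$, two levels do suffice. Let $c$ be the midpoint of two adjacent levels enclosing $0$. Let $W_k=\delta+\max_{i\le k}|e(t_i)|$, and let $n_k$ count the events up to $t_k$ at which $e$ has moved against the sign of the input. Take

$$u_k=-b_m^{-1}\Big(1+G\big(\beta(n_k,0)+1+\gamma(W_k)+W_k\big)\Big)\,\mathrm{sgn}(e(t_k)-c).$$

If $n_k\ge\|z(0)\|$, then $\dot e$ has the sign of $u$, and $n_k$ stops growing. So $n_k$ is bounded. Every uncounted event moves $e$ toward or across $c$, so $W_k$ and $u_k$ are bounded as well. Proposition 2.1 also holds for $r=1$, and by its part (ii), $\dot e\,\mathrm{sgn}(u)\ge1$ for all large $t$. Hence $e$ eventually stays between the two levels, where $|e|\le\delta$.

## IV. An Example

We return to the hyper-chaotic Lorenz system treated in [1]:

$$
\begin{aligned}
\dot z_1&=w_1z_1+w_2x_1,&\dot z_2&=w_3z_2+z_1x_1,\\
\dot x_1&=x_2+w_4z_1+w_5x_1-z_1z_2,\qquad&\dot x_2&=bu+w_6z_1 .
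\end{aligned}
$$

The parameters range over a compact set on which $w_1,w_3\le-c<0$ and $b\ge b_m>0$. By Young's inequality, $V=z_1^4+z_2^2$ satisfies $\dot V\le-cV+Cx_1^4$ for some constant $C$. So Assumption 2.1 holds for all references with a given bound on $|y_0|+|\dot y_0|$.

Here $r=2$. For $\eta=1/4$, the orbit of Lemma 3.1 is

$$\phi_*(s)=\tfrac92s(1-s)\ \text{ on }[0,1],\qquad\theta=\tfrac13 .$$

Its input is $\pm9$. Its speed is $9/2$ at level $0$ and $3/2$ at the levels $\pm1$.

Under a constant input $a$, the quantity $(\phi')^2$ changes by $2a$ times the change in $\phi$. This gives an explicit connection for Lemma 3.2. Let $n=|m|+3$, and proceed as follows.

1. Use $a=1$ from rest at level $m$ up to level $n$.
2. Use $a=-1$ until level $-2$ is reached.
3. Use $a=1$ until level $-1$ is reached, where $(\phi')^2=4n-2m+6$.
4. Use $a=81/8-(2n-m+3)$, which is nonzero. Level $0$ is then reached with speed $9/2$.

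The same identity explains the third level. With two levels, the input must reverse the motion after every event. It then points along the next displacement, so the speed at the events keeps growing. The middle level provides an event at which the controller can brake without reversing the motion.

By Theorem 3.1, the mechanism (2) alone achieves $\limsup|e|\le7\delta/4$ for this system from every initial state. If $e(0)\in\delta\mathbb Z$, the bound is $5\delta/4$.

## V. Conclusion

For output feedback systems satisfying Assumption 2.1, with exact event times, the trigger need not monitor the controller. Send-on-delta sampling of the error can be the only source of both measurements and input updates. When bounded disturbances are admitted, the worst-case number of levels needed in steady state is three for every $r\ge2$, and the critical ratio $\epsilon/\delta$ is $3/2$. It remains open whether this ratio is still optimal when all exogenous signals come from a known exosystem, and how much timing error can be tolerated.

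## Appendix

### A. Proof of Proposition 2.1

*Proof:* (i) Assumption 2.1 bounds $z$, and hence $d$, in terms of $\|z(0)\|$ and $\sup|e|$. Choose a column $\Lambda$ such that $A_o=A-\Lambda[1\ 0\ \cdots\ 0]$ is Hurwitz. Then $\dot X=A_oX+\Lambda e+Bbu+d$, and the bound on $X$ follows.

(ii) Assumption 2.1 gives $\|z\|\le1+\gamma(E)$ for all large $t$. Now use (4).

(iii) Suppose that no further event occurs. Then $|e|\le E$ and $u=u_k$ from $t_k$ on. By (i), the solution exists for all time and $d$ is bounded. Integrating (4) shows that $e(t)$ is the sum of $bu_k(t-t_k)^r/r!$, a polynomial of degree less than $r$, and the $i$-fold integrals of $d_i$ for $i=1,\dots,r$. The integrals with $i<r$ are $O(t^{r-1})$. By (ii),

$$\liminf_{t\to\infty}\frac{r!\,|e(t)|}{t^r}\ge b_m|u_k|-D(E)>0,$$

which contradicts $|e|\le E$. $\square$

### B. One Technical Lemma

Let $r\ge2$, and let $\phi$ be a spline on $[\sigma_-,\sigma_+]$. Let $\sigma_1<\dots<\sigma_n$ be interior points that include all its knots, with $\phi'(\sigma_k)\ne0$. Put $a_0=\phi^{(r)}(\sigma_1^-)$ and

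$$a_k=\phi^{(r)}(\sigma_k^+),\qquad c_k=\frac{a_k-a_{k-1}}{\phi'(\sigma_k)}.$$

Take $\zeta^0$ near $J\phi(\sigma_-)$, $\alpha$ near $0$, and $\lambda_k$ near $\phi(\sigma_k)$. Start $\zeta'=A\zeta+Ba$ at $\sigma_-$ from $\zeta^0$ with input $a_0$. Switch the input to $a_k+\alpha_k$ at the time near $\sigma_k$ when $\zeta_1=\lambda_k$. Denote the state at $\sigma_+$ by $\Phi(\zeta^0,\alpha,\lambda)$. By the implicit function theorem, applied to one polynomial piece at a time, $\Phi$ is smooth.

**Lemma A.1.** Let $1\le i\le n-r-1$. Suppose that the numbers $(-1)^kc_k$, for $i<k\le i+r$, are all nonnegative or all nonpositive. Then, at the nominal point, the derivative of $\Phi$ with respect to $(\alpha_i,\dots,\alpha_{i+r})$ has rank $r$.

*Proof:* Let $\xi$ be the first variation of $\zeta_1$ caused by $(\alpha_i,\dots,\alpha_{i+r})$. It vanishes before $\sigma_i$, and $\xi^{(r)}=\alpha_k$ on $(\sigma_k,\sigma_{k+1})$. The $k$th switching time varies by $-\xi(\sigma_k)/\phi'(\sigma_k)$. So at $\sigma_k$ the derivative $\xi^{(r-1)}$ jumps by $c_k\xi(\sigma_k)$, while the lower derivatives are continuous.

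From $\sigma_{i+r+1}^-$ on, the jet of $\xi$ is propagated by invertible linear maps. It is thus enough to show that the map $\alpha\mapsto J\xi(\sigma_{i+r+1}^-)$ is onto.

Suppose that a nonzero linear form vanishes on its range. On $[\sigma_i,\sigma_{i+r+1}]$, consider $C^{r-2}$ functions $\chi$ that are polynomials of degree less than $r$ on each subinterval, with $\chi^{(r-1)}$ jumping by $(-1)^rc_k\chi(\sigma_k)$ at each interior point $\sigma_k$. Such a function is determined by its jet at the right endpoint. Choose this jet so that

$$\Omega=\sum_{l=0}^{r-1}(-1)^l\chi^{(l)}\xi^{(r-1-l)}$$

equals the given linear form there. The jump rule is invertible, so $\chi$ vanishes identically on no subinterval.

The jumps in $\Omega$ cancel, $\Omega(\sigma_i)=0$, and $\Omega'=\alpha_k\chi$ on $(\sigma_k,\sigma_{k+1})$. Since $\Omega$ vanishes at the right endpoint for every $\alpha$,

$$\int_{\sigma_k}^{\sigma_{k+1}}\chi=0,\qquad k=i,\dots,i+r.$$

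Hence $\chi$ changes sign inside each of these $r+1$ subintervals.

Let $N$ be the number of sign changes of the sequence $c_k\chi(\sigma_k)$, $i<k\le i+r$, with zeros discarded. Suppose that successive nonzero terms, with indices $k<l$, have opposite signs. Since $c_kc_l$ has the sign of $(-1)^{l-k}$, we get

$$(-1)^{l-k}\chi(\sigma_k)\chi(\sigma_l)<0 .$$

The number of sign changes of $\chi$ in $(\sigma_k,\sigma_l)$ therefore has parity opposite to $l-k$. It is at least $l-k$, so it is at least $l-k+1$. Summing over these disjoint intervals and the remaining subintervals, $\chi$ has at least $r+1+N$ sign changes.

By Rolle's theorem, the step function $\chi^{(r-1)}$ has at least $N+2$ sign changes. Its sequence of jumps then has at least $N+1$ sign changes, which contradicts the definition of $N$. $\square$
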